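\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\tR}{\tilde{\mathbf{R}}}
\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\newcommand{\tG}{\tilde{\mathbf{G}}}
\newcommand{\tI}{\tilde{\mathbf{I}}}
\newcommand{\tSigma}{\tilde{\boldsymbol{\Sigma}}}
\newcommand{\tGamma}{\tilde{\boldsymbol{\Gamma}}}
\newcommand{\cI}{\mathcal{I}}
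\DeclareMathOperator{\Tr}{Tr}

\title{A Moment Proof of Non-Asymptotic Error Bounds\\ for Gaussian Directed Information Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causally conditioned directed information rate of a stationary Gaussian sequence can be estimated from the residuals of two autoregressions. Zheng and Lamperski gave an explicit high-probability bound on the error, of order $N^{-1/2}\log(N)$ for $N$ samples. Their proof combines a covering argument, the Hanson--Wright inequality, and matrix perturbation bounds. This paper proves the same theorem, with the same constants, without these tools. One integration by parts bounds the moments of the squared error of a fixed predictor, and one integral over the predictor coefficients transfers the bound to the fitted predictor. The argument also improves the order of the error to $\sqrt{\log(N)/N}$.
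\end{abstract}

\noindent\textit{Keywords:} Directed Information, Optimal Prediction, Negative Moments

\section{Introduction}

Directed information (DI) quantifies how much the past of one process reveals about the present of another. It was defined in \citep{massey1990} and extended to allow causal conditioning on a third process in \citep{kramer1998}. For Gaussian processes, such quantities reduce to logarithmic ratios of prediction error determinants, as used in the study of Granger causality \citep{geweke1982,barnett2009}.

Estimation of DI over finite alphabets was analyzed in \citep{jiao2013,quinn2015}. For Gaussian vector sequences, \citet{zheng2025} gave a formula for the causally conditioned DI rate, an estimator, and a non-asymptotic error bound. See also Chapter~6 of \citep{zheng2026}. The proof first controls the spectral norm error of an empirical covariance matrix, using a cover of the unit ball and the Hanson--Wright inequality. Three matrix lemmas then carry this error through a Schur complement and a log-determinant. We know of no other proof of the bound.

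Several works simplify the analysis of empirical covariances in related problems. An elementary bound on the smallest eigenvalue for Gaussian processes is given in \citep{ziemann2022}, still by way of a cover. For independent samples, \citet{oliveira2016} and \citet{mourtada2022} replace covers by PAC-Bayesian averages over directions. The method of mixtures \citep{delapena2009,abbasi2011} integrates an exponential inequality over a parameter, at the price of a determinant. The idea of integrating a fixed-parameter inequality is borrowed from these averaging arguments.

The contribution of this paper is a short proof of the full theorem of \citet{zheng2025} which never estimates the norm of a random matrix. Their estimator is a signed sum of logarithms of scalar least-squares errors. A least-squares error is a minimum over coefficients, so it is bounded above by substituting the best population coefficients. The difficulty is the lower bound, which involves all coefficients at once. We obtain it by integrating a negative power of the squared error over the coefficients. The integral is evaluated by a change of variables, and it commutes with expectation. Beyond basic inequalities, the analysis of the sampling error needs only Gaussian integration by parts and Tonelli's theorem.

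Section~\ref{sec:setup} describes the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:exact} proves the rate formula and bounds the effect of using finitely many lags. That section condenses the argument of \citet{zheng2025} and is included for completeness. The new argument is in Section~\ref{sec:error}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We largely keep the notation of \citet{zheng2025}. Random variables are bold, $\|\cdot\|_2$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and ${}^\star$ is the conjugate transpose. The vector $w[i:k]$ is formed by stacking $w[i],\ldots,w[k-1]$. An inequality containing $\pm$ is asserted for both signs.

For a positive definite matrix $G$, let $G_q$ be its leading $q\times q$ block, with $\det(G_0)=1$. The \emph{pivots} of $G$ are
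\[
s_i(G)=\frac{\det(G_i)}{\det(G_{i-1})}.
\]
The product of the first $q$ pivots is $\det(G_q)$. The product of the remaining pivots is the determinant of the Schur complement of $G_q$ in $G$.

\subsection{Causally Conditioned Directed Information Rates}

With conditioning on the strict past, as in \citep{quinn2015}, the DI rate from $\bx$ to $\by$ causally conditioned on $\bz$ is
\begin{equation}\label{eq:rate}
I^\infty(\bx\to\by\|\bz)=\lim_{k\to\infty}\frac1k\sum_{i=1}^{k-1}I\bigl(\bx[0:i];\by[i]\,\big|\,\by[0:i],\bz[0:i]\bigr),
\end{equation}
where the summands are conditional mutual informations. We abbreviate the rate to $I^\infty$.

\subsection{Problem}

Stack $\bx[k]$, $\by[k]$, and $\bz[k]$ into $\bw[k]\in\R^{n_W}$, where $\by[k]\in\R^{n_Y}$. The process $\bw$ is taken to be stationary with mean zero and spectral density $\Phi(z)=\sum_k z^{-k}\,\E[\bw[k]\bw[0]^\top]$. The following assumptions are in force throughout.

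\begin{assumption}\label{as:psd}
For some $0<c_{\min}\le c_{\max}$ and every $\omega$, $c_{\min}I\preceq\Phi(e^{j\omega})\preceq c_{\max}I$.
\end{assumption}
\begin{assumption}\label{as:rational}
The entries of $\Phi$ are rational functions.
\end{assumption}
\begin{assumption}\label{as:gauss}
The vectors $\bw[k]$ are jointly Gaussian.
\end{assumption}

The task is to bound the error made in estimating $I^\infty$ from $\bw[0:N]$.

\section{Information Rate Formula and Estimate}\label{sec:results}

\subsection{Optimal Prediction}

Let $\bv[k]$ be the subvector of $\bw[k]$ made of $\by[k]$ and $\bz[k]$. It inherits all three assumptions. By spectral factorization \citep{kailath2000}, the orthogonal projections of $\bw[k]$ and $\bv[k]$ onto their own strict pasts have the form
\[
\hat\bw[k]=\sum_{\ell\ge1}H_\ell\bw[k-\ell],\qquad \hat\bv[k]=\sum_{\ell\ge1}J_\ell\bv[k-\ell],
\]
where $H(z)=\sum_\ell H_\ell z^{-\ell}$ and $J(z)=\sum_\ell J_\ell z^{-\ell}$ are rational, with all poles in the open unit disc. Let $\Sigma$ and $\Gamma$ be the covariances of $\bw[k]-\hat\bw[k]$ and $\bv[k]-\hat\bv[k]$. Their diagonal blocks belonging to $\by$ are written $\Sigma_{yy}$ and $\Gamma_{yy}$.

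Fix $\rho\in(0,1)$ larger than the modulus of every pole of $H$ and $J$, and set
\[
b=\sup_{|z|\ge\rho}\max\{\|H(z)\|_2,\|J(z)\|_2\},\qquad
\beta_i=c_{\max}\frac{b^2\rho^{2(i+1)}}{(1-\rho)^2}.
\]
(A pole of modulus exactly $\rho$ would give $b=\infty$ and a vacuous bound.)

\subsection{Directed Information Rates from Optimal Predictors}

The estimator is built on the formula below, which is Theorem~1 of \citet{zheng2025}. Section~\ref{sec:exact} contains a proof.

\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{as:psd}--\ref{as:gauss},
$\displaystyle I^\infty=\frac12\log\frac{\det(\Gamma_{yy})}{\det(\Sigma_{yy})}$.
\end{theorem}

\subsection{Estimating Causally Conditioned DI Rates}

Let $S_i$ and $U_i$ be the conditional covariances of $\by[i]$ given $\bw[0:i]$ and given $\bv[0:i]$, respectively. The analog of the formula with only $i$ lags is
\[
\cI_i=\frac12\log\frac{\det(U_i)}{\det(S_i)}.
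\]

\begin{lemma}\label{lem:lags}
For every $i\ge1$,
$\displaystyle\left|\cI_i-\frac12\log\frac{\det(\Gamma_{yy})}{\det(\Sigma_{yy})}\right|\le\frac{n_Y\beta_i}{2c_{\min}}$.
\end{lemma}

The estimator is the empirical version of $\cI_p$. For $1\le p<N$, the data contain $M=N-p$ \emph{windows} $\bw[k:k+p+1]$, each of dimension $d=n_W(p+1)$. Set
\[
\tR=\frac1M\sum_{k=0}^{M-1}\bw[k:k+p+1]\,\bw[k:k+p+1]^\top,\qquad \underline R=\E[\tR].
\]
Define $\tQ$ in the same way from $\bv$, so that it is a principal submatrix of $\tR$. Let $\tSigma$ and $\tGamma$ be the Schur complements, in $\tR$ and $\tQ$, of the blocks belonging to the first $p$ time steps. The estimator is
\[
\tI=\frac12\log\frac{\det(\tGamma_{yy})}{\det(\tSigma_{yy})}.
\]
It is well defined whenever $\tR$ is positive definite. The main result of \citet{zheng2025} is their Theorem~2, which reads as follows.

\begin{theorem}\label{thm:error}
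For $\nu\in(0,1)$, let $L=\log(2\nu^{-1})+d\log(13)$ and
\[
\epsilon=2c_{\max}\max\left\{\frac{8(p+1)L}{M},\ \sqrt{\frac{8(2p+1)L}{M}}\right\}.
\]
Suppose that $\epsilon<c_{\min}$. Then, with probability at least $1-\nu$, $\tI$ is well defined and
\begin{equation}\label{eq:main}
|I^\infty-\tI|\le\frac{n_Y}{c_{\min}-\epsilon}\left(\beta_p+\epsilon\left(1+\frac{(c_{\max}+\epsilon)^2}{(c_{\min}-\epsilon)^2}\right)\right).
\end{equation}
When $a_1\log(N)\le p\le a_2\log(N)$ with $a_2\ge a_1\ge\frac{1}{4\log(\rho^{-1})}$, the error is
$O\bigl(\log(N)\sqrt{\log(\nu^{-1})/N}\bigr)$ with the same probability.
\end{theorem}

The last assertion concerns large $N$, and its constant is uniform for $\nu$ bounded away from $1$. In Section~\ref{sec:error}, we obtain Theorem~\ref{thm:error} by choosing the parameter $r$ in the next result. The statement uses the effective sample size
\[
m=\frac{c_{\min}M}{c_{\max}(p+1)}.
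\]

\begin{theorem}\label{thm:moment}
Let $r$ be an integer with $d\le r<m/2$. Then $\tI$ is well defined almost surely. For each $\nu\in(0,1)$, with probability at least $1-\nu$,
\begin{equation}\label{eq:sharp}
|I^\infty-\tI|\le n_Y\left(\frac{\beta_p}{2c_{\min}}+\frac{3\log(2\nu^{-1})}{r}+\frac{6r}{m-2r}\right).
\end{equation}
\end{theorem}

\begin{remark}
Take $r=d+\lfloor\sqrt{m\log(2\nu^{-1})}\rfloor$. If $r\le m/4$, then \eqref{eq:sharp} gives
\[
|I^\infty-\tI|\le n_Y\left(\frac{\beta_p}{2c_{\min}}+15\sqrt{\frac{\log(2\nu^{-1})}{m}}+\frac{12d}{m}\right).
\]
For fixed $\nu$ and logarithmic $p$ as in Theorem~\ref{thm:error}, this is $O(\sqrt{\log(N)/N})$. The dimension $n_W$ appears only in the last term, which is $O(\log^2(N)/N)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}

We prove Lemma~\ref{lem:lags} and then pass to the limit. As in \citep{zheng2025}, the tools are Parseval's identity and Cauchy's estimate for the predictor coefficients. For the latter, see also \citep{goldenshluger2001}.

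\subsection{Preliminary Results}

Let $u_k\in\R^{n_W}$ be absolutely summable and set $\hat u(\omega)=\sum_ku_ke^{-j\omega k}$. The variance of $\sum_ku_k^\top\bw[k]$ is $\frac1{2\pi}\int_0^{2\pi}\hat u(\omega)^\star\Phi(e^{j\omega})\hat u(\omega)\,d\omega$. So Assumption~\ref{as:psd} and Parseval's identity give
\begin{equation}\label{eq:parseval}
c_{\min}\sum_k\|u_k\|_2^2\le\E\Bigl[\Bigl(\sum_ku_k^\top\bw[k]\Bigr)^2\Bigr]\le c_{\max}\sum_k\|u_k\|_2^2.
\end{equation}
In particular, the covariance of every $\bw[0:i]$ lies between $c_{\min}I$ and $c_{\max}I$. Also $\Sigma\succeq c_{\min}I$, because $\bw[k]$ has coefficient $u$ in $u^\top(\bw[k]-\hat\bw[k])$.

\begin{proof}[Proof of Lemma~\ref{lem:lags}]
Let $u\in\R^{n_Y}$ be a unit vector and let $\hat\by[i]$ be the $\by$-part of $\hat\bw[i]$. Since $\by[i]-\hat\by[i]$ is orthogonal to the past,
\[
u^\top S_iu=\min_\theta\E\bigl[(u^\top\by[i]-\theta^\top\bw[0:i])^2\bigr]
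=u^\top\Sigma_{yy}u+\min_\theta\E\bigl[(u^\top\hat\by[i]-\theta^\top\bw[0:i])^2\bigr].
\]
Choose $\theta$ to cancel the first $i$ lags of $u^\top\hat\by[i]$. Cauchy's estimate on $|z|=\rho$ gives $\|H_\ell\|_2\le b\rho^\ell$. By \eqref{eq:parseval}, the last minimum is therefore at most $c_{\max}\sum_{\ell>i}b^2\rho^{2\ell}\le\beta_i$. Hence
\[
\Sigma_{yy}\preceq S_i\preceq(1+\beta_i/c_{\min})\Sigma_{yy},
\]
and $\log(\det(S_i)/\det(\Sigma_{yy}))$ lies in $[0,n_Y\beta_i/c_{\min}]$. The same argument for $\bv$ places $\log(\det(U_i)/\det(\Gamma_{yy}))$ in this interval. Subtract and divide by $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

The $i$th summand in \eqref{eq:rate} is the difference of differential entropies $h(\by[i]\,|\,\bv[0:i])-h(\by[i]\,|\,\bw[0:i])$. A Gaussian vector with covariance $S$ has entropy $\frac12\log\det(2\pi eS)$, so the summand equals $\cI_i$. Since $\beta_i\to0$, Lemma~\ref{lem:lags} shows that the summands converge to the claimed value, and so do their averages. \qed

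\section{Proofs of Theorems~\ref{thm:error} and~\ref{thm:moment}}\label{sec:error}

It remains to compare $\tI$ with $\cI_p$. We bound the moments of $\tR$ in one fixed direction, and then show that such bounds pass to the pivots.

\subsection{Probabilistic Bound in a Fixed Direction}

We use Gaussian integration by parts \citep{stein1981}: if $\bg$ is a standard Gaussian vector, and $F$ is a smooth vector field which grows at most polynomially along with its first derivatives, then $\E[\bg^\top F(\bg)]=\E[\operatorname{div}F(\bg)]$. Deriving moment and tail bounds from identities of this kind is a standard technique \citep{chatterjee2007,nourdin2009}.

\begin{lemma}\label{lem:direction}
Fix a nonzero $a\in\R^d$ and let $\bxi=a^\top\tR a/a^\top\underline Ra$. For every integer $1\le r<m/2$,
\[
\E[\bxi^{\pm r}]\le(1-2r/m)^{-r}.
\]
\end{lemma}

\begin{proof}
Write $\bw[0:N]=K^{1/2}\bg$, where $K$ is the covariance of $\bw[0:N]$ and $\bg$ is standard Gaussian. Then $\bxi=\bg^\top T\bg$ for a matrix $T\succeq0$ with $\Tr(T)=\E[\bxi]=1$. In particular, $\bxi>0$ almost surely. As in \citep{zheng2025}, we use that each sample belongs to at most $p+1$ windows. With Cauchy--Schwarz and \eqref{eq:parseval}, this gives
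\[
\bxi\le\frac{p+1}{c_{\min}M}\,\|\bw[0:N]\|_2^2\le\frac{\|\bg\|_2^2}{m}.
\]
Thus $T\preceq I/m$, and so $\|T\bg\|_2^2\le\bxi/m$.

For $\delta>0$ and an integer $i$ with $|i|\le r$, integrate by parts with $F(g)=(g^\top Tg+\delta)^i\,Tg$:
\[
\E[\bxi(\bxi+\delta)^i]=\E[(\bxi+\delta)^i]+2i\,\E\bigl[(\bxi+\delta)^{i-1}\|T\bg\|_2^2\bigr].
\]
The last term has absolute value at most $(2r/m)\E[(\bxi+\delta)^i]$. Let $\delta\downarrow0$, using monotone convergence for $i<0$ and dominated convergence for $i\ge0$, to obtain
\[
(1-2r/m)\,\E[\bxi^i]\le\E[\bxi^{i+1}]\le(1+2r/m)\,\E[\bxi^i].
\]
Starting from $\E[\bxi^0]=1$, apply the left inequality for $i=-1,\ldots,-r$ and the right one for $i=0,\ldots,r-1$. Both claims follow, since $1+2r/m\le(1-2r/m)^{-1}$.
\end{proof}

\subsection{An Elementary Integral}

The next lemma replaces both the covering argument and the perturbation bounds. It assumes neither Gaussianity nor independence. The integral in its proof is the familiar normalizing constant of a multivariate Student density.

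\begin{lemma}\label{lem:pivots}
Let $G$ be a positive definite $n\times n$ matrix, and let $\tG$ be a random $n\times n$ matrix which is almost surely positive definite. Suppose that $r\ge n$, $C\ge1$, and
\begin{equation}\label{eq:hyp}
\E\bigl[(a^\top\tG a)^{\pm r}\bigr]\le C\,(a^\top Ga)^{\pm r}\qquad\text{for every fixed }a\ne0.
\end{equation}
Then the pivot ratios $\bt_i=s_i(\tG)/s_i(G)$ satisfy $\E[\bt_i^{\pm r/3}]\le C$ for $i=1,\ldots,n$.
\end{lemma}

\begin{proof}
Fix $0\le q<n$. For $\theta\in\R^q$, let $a_\theta=(\theta,1,0,\ldots,0)\in\R^n$. Completing the square gives, for some $\theta_*$ depending on $G$,
\begin{equation}\label{eq:square}
a_\theta^\top Ga_\theta=s_{q+1}(G)+(\theta-\theta_*)^\top G_q(\theta-\theta_*).
\end{equation}
The same identity holds for $\tG$, with its own minimizer.

\emph{Positive moments.} By \eqref{eq:square}, $s_{q+1}(G)=a_{\theta_*}^\top Ga_{\theta_*}$ and $s_{q+1}(\tG)\le a_{\theta_*}^\top\tG a_{\theta_*}$. Since $\theta_*$ is not random and $q$ is arbitrary, \eqref{eq:hyp} gives
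\begin{equation}\label{eq:positive}
\E[\bt_i^{\,r}]\le C\qquad(i=1,\ldots,n).
\end{equation}

\emph{Negative moments.} By \eqref{eq:square}, the substitution $\theta=\theta_*+s_{q+1}(G)^{1/2}G_q^{-1/2}u$ gives
\[
\int_{\R^q}(a_\theta^\top Ga_\theta)^{-r}d\theta
=s_{q+1}(G)^{q/2-r}\det(G_q)^{-1/2}\int_{\R^q}(1+\|u\|_2^2)^{-r}du,
\]
and likewise for $\tG$. (For $q=0$, integration means evaluation at the single point.) The integral on the right is finite because $2r>q$, and it is the same for both matrices. Now take $a=a_\theta$ and the minus sign in \eqref{eq:hyp}, and integrate over $\theta$. Applying Tonelli's theorem and dividing by the integral for $G$ gives
\begin{equation}\label{eq:negative}
\E[\bV]\le C,\qquad\text{where}\quad\bV=\bt_{q+1}^{\,q/2-r}\,(\bt_1\cdots\bt_q)^{-1/2}.
\end{equation}

The unwanted factor $(\bt_1\cdots\bt_q)^{-1/2}$ is removed using \eqref{eq:positive}. Set $\alpha=r(2r-q)/(2r+q)$. The weighted arithmetic--geometric mean inequality gives
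\[
\bt_{q+1}^{-\alpha}=\bigl(\bV^{2r}\,\bt_1^{\,r}\cdots\bt_q^{\,r}\bigr)^{1/(2r+q)}
\le\frac{2r\bV+\bt_1^{\,r}+\cdots+\bt_q^{\,r}}{2r+q}.
\]
By \eqref{eq:positive} and \eqref{eq:negative}, $\E[\bt_{q+1}^{-\alpha}]\le C$. Finally, $\alpha\ge r/3$ because $q\le r$. Since $C\ge1$, Jensen's inequality allows both $\alpha$ and the exponent $r$ in \eqref{eq:positive} to be lowered to $r/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moment}}

Since $M\ge m(p+1)>d(p+1)$, there are $d$ disjoint windows. For data in which these windows are the standard basis vectors of $\R^d$, the matrix $\tR$ is positive definite. So $\det(\tR)$ is a nonzero polynomial in $\bw[0:N]$. The data have a density by \eqref{eq:parseval}, and therefore $\tR$ is positive definite almost surely.

Let $G$ and $\tG$ be the principal submatrices of $\underline R$ and $\tR$ belonging to the coordinates $(\bw[0:p],\by[p])$. Padding $a$ with zeros in Lemma~\ref{lem:direction} shows that they satisfy \eqref{eq:hyp} with $C=(1-2r/m)^{-r}$, and their size is at most $d\le r$. Eliminating the $\bw[0:p]$ block leaves the Schur complements $S_p$ and $\tSigma_{yy}$. Hence $\det(\tSigma_{yy})/\det(S_p)$ is the product of the last $n_Y$ pivot ratios. The coordinates $(\bv[0:p],\by[p])$ give the same description of $\det(\tGamma_{yy})/\det(U_p)$. Consequently,
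\[
\frac{\tI-\cI_p}{n_Y}=\frac1{2n_Y}\sum_{i=1}^{2n_Y}\bzeta_i,
\]
where each $\bzeta_i$ is, up to sign, the logarithm of a pivot ratio. Lemma~\ref{lem:pivots} says that $\E[e^{\pm r\bzeta_i/3}]\le C$. By convexity of the exponential,
\[
\E\left[\exp\left(\pm\frac{r(\tI-\cI_p)}{3n_Y}\right)\right]\le C.
\]
Apply Markov's inequality at level $2C/\nu$ for each sign. With probability at least $1-\nu$,
\[
\frac{|\tI-\cI_p|}{n_Y}\le\frac3r\log\frac{2C}{\nu}
=\frac{3\log(2\nu^{-1})}{r}+3\log\left(1+\frac{2r}{m-2r}\right).
\]
Use $\log(1+x)\le x$, and add the bound $|I^\infty-\cI_p|\le n_Y\beta_p/(2c_{\min})$ from Lemma~\ref{lem:lags} and Theorem~\ref{thm:exact}. This gives \eqref{eq:sharp}. \qed

\subsection{Proof of Theorem~\ref{thm:error}}

Let $\eta=\epsilon/c_{\min}<1$ and $r=\lfloor\eta m/8\rfloor$. The square root in the definition of $\epsilon$ gives $\eta^2\ge32L/m$. Since $L\ge d\ge1$,
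\[
d\le\frac{3L}{\eta}\le\frac{4L}{\eta}-1\le r\le\frac{\eta m}{8}<\frac m8.
\]
So Theorem~\ref{thm:moment} applies, with
\[
\frac{3\log(2\nu^{-1})}{r}\le\frac{3L}{r}\le\eta,\qquad
\frac{6r}{m-2r}\le\frac{8r}{m}\le\eta.
\]
Therefore, with probability at least $1-\nu$,
\begin{equation}\label{eq:final}
|I^\infty-\tI|\le\frac{n_Y}{c_{\min}}\left(\frac{\beta_p}{2}+2\epsilon\right).
\end{equation}
This implies \eqref{eq:main}, because $c_{\max}+\epsilon\ge c_{\min}-\epsilon>0$.

For the last assertion, the lower bound on $p$ gives $\rho^{2p}\le N^{-1/2}$, so $\beta_p=O(N^{-1/2})$. The upper bound on $p$ gives $M\ge N/2$ and $\epsilon<c_{\min}$ for large $N$. The second entry in the maximum defining $\epsilon$ is then less than $1$, and the first entry is at most its square. Hence
\[
\epsilon=O\bigl(\sqrt{pL/N}\bigr)=O\bigl(\log(N)\sqrt{\log(2\nu^{-1})/N}\bigr).
\]
Substitute into \eqref{eq:final}, noting that $\log(2\nu^{-1})=O(\log(\nu^{-1}))$ for $\nu$ bounded away from $1$. \qed

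\section{Conclusion and Future Work}\label{sec:conclusion}

The error bound of \citet{zheng2025} follows from a moment recursion for a single quadratic form and an integral over regression coefficients. The same proof gives a smaller bound and shows that the estimator exists almost surely. Lemma~\ref{lem:pivots} may be useful for other processes whose quadratic forms have enough positive and negative moments. The remaining factor $\sqrt{\log(N)}$ comes from the overlap of the windows in Lemma~\ref{lem:direction}, and it would be interesting to remove it by an equally short argument.

\end{document}
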